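\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\vect{x}}
\newcommand{\by}{\vect{y}}
\newcommand{\bs}{\vect{s}}
\newcommand{\bu}{\vect{u}}
\newcommand{\bt}{\vect{t}}
\newcommand{\bc}{\vect{c}}
\newcommand{\bth}{\vect{\theta}}
\newcommand{\bxi}{\vect{\xi}}
\newcommand{\bmu}{\vect{\mu}}
\newcommand{\bA}{\vect{A}}
\newcommand{\bF}{\vect{F}}
\newcommand{\bG}{\vect{G}}
\newcommand{\bH}{\vect{H}}
\newcommand{\bM}{\vect{M}}
\newcommand{\bT}{\vect{T}}
\newcommand{\bU}{\vect{U}}
\newcommand{\bV}{\vect{V}}
\newcommand{\bW}{\vect{W}}
\newcommand{\bX}{\vect{X}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\mJ}{m_{\mathrm J}}
\newcommand{\mE}{m_{\mathrm E}}
\newcommand{\mR}{m_{\mathrm R}}
\newcommand{\cJ}{c_{\mathrm J}}
\newcommand{\cE}{c_{\mathrm E}}
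\newcommand{\cR}{c_{\mathrm R}}
\newcommand{\fE}{f_{\mathrm E}}
\newcommand{\fR}{f_{\mathrm R}}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{A Super-Resolution Gap Between Joint and Eigenvalue-Based Detection of Multipath Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of multipath components in one measurement with Gaussian noise can be selected jointly with their parameters, by fitting the nonlinear channel model, or beforehand, by thresholding the singular values of a matrix that is linear in the data.
This work determines what the second approach loses in the super-resolution regime.
It is shown that, on a sufficiently large uniform sampling grid, forward--backward smoothing dominates every fixed data matrix up to a constant factor, for all $L$-path channels whose paths keep away from a null set determined by that matrix.
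The result is applied to a cluster of $L$ paths with $d$ dispersion parameters each, generic gains, geometry and position, and width $\Delta\to0$.
Exhaustive model fitting counts the paths at noise levels below $\Delta^{\mJ}$, whereas the best fixed matrix requires $\Delta^{\mE}$.
The exponents agree for $d=1$, but for $d\ge2$ their ratio $\mE/\mJ$ tends to a constant larger than one as $L$ grows.
For $d\ge3$ and large $L$ a gap persists for every detector whose false alarm guarantee rests on low rank alone, while for $d=2$ structured low-rank approximation closes it.
Finally, the gap is established for large random clusters at a fixed, sufficiently high super-resolution factor.
At a noise level at which model fitting counts nearly all paths, matrices of rank one per path reveal asymptotically at most $69\%$ of them for $d=2$ and $9\%$ for $d=6$.
\end{abstract}

\begin{IEEEkeywords}
Model order selection, super-resolution, spatial smoothing, rank methods.
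\end{IEEEkeywords}

\section{Introduction}

A measured radio channel is usually interpreted as a sum of specular waves.
Each wave has a complex gain and $d$ dispersion parameters: $d=1$ for the delay alone, $d=2$ with the Doppler frequency, and up to $d=6$ with the directions at both ends of the link.
Ranging and channel modeling both require a decision on how many waves are present.
This decision is hardest when the waves are closer than the resolution of the equipment.

Two families of detectors are in use.
The first fits the nonlinear model for several orders and compares the residuals \cite{Fleury,Nadler}.
The second arranges the data in a matrix whose noiseless rank reveals the order, and counts the eigenvalues that stand out of the noise \cite{Wax}.
With a single measurement the matrix is commonly obtained by spatial smoothing \cite{Shan} or its forward--backward version \cite{Pillai}, possibly followed by structured low-rank approximation \cite{Cadzow}.
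The second family is attractive because it avoids a search over the dispersion parameters.

Shutin and Schneckenburger \cite{Shutin} argue for joint detection and estimation and give a fast sparse Bayesian realization of it.
In their delay--Doppler experiment with two close paths, the eigenvalue detector is the fastest of the compared methods and clearly the least reliable.
An experiment cannot tell whether a better matrix would remove this disadvantage.
This is the question studied here: \emph{is fitting the nonlinear model necessary for optimal super-resolution, or can some data matrix do as well?}

The available theory favors the eigenvalue approach.
For $d=1$, thresholding the singular values of a Hankel matrix attains the worst-case resolution exponent \cite{LiuZhang}, and generalized Hankel matrices give upper bounds on the resolution limit in several dimensions \cite{Huang}.
Worst cases are special, however.
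The lower bound in \cite{Diab} uses collinear sources, and already for two sources the limit depends on their relative phase \cite{He}.
For generic noiseless channels, the identifiability obtained by forward--backward smoothing in several dimensions was worked out in \cite{LiuLiu}.
These works analyze particular matrices and do not bound what other matrices could achieve.

Bounds for all matrices are known in algebraic complexity.
There, ranks of linear matrices cannot certify large tensor ranks \cite{EGOW,Galazka,Buczynski}, because they are already small on short local schemes \cite{Bernardi}.
We borrow from \cite{EGOW} the factorization of a matrix over a function field, and Proposition~\ref{prop:ghost} below adapts this ``cactus barrier'' to complex gains and real parameters.
That barrier concerns exact ranks and produces no gap for $d=2$.
Our main bound concerns the \emph{size} of the singular values, and it is attained.

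Specifically, we show the following on a sufficiently large uniform grid.
(i) Away from a null set of path parameters, forward--backward smoothing dominates any fixed data matrix up to a constant factor, channel by channel (Theorem~\ref{thm:dom}).
(ii) This gives the exact resolution exponent of eigenvalue thresholding with a fixed matrix for generic clusters (Theorem~\ref{thm:eig}). It is optimal for $d=1$ and suboptimal for all $d\ge2$ and large $L$.
(iii) Detectors that use low rank in an arbitrary way can be optimal for $d=2$, but not for $d\ge3$ and large $L$ (Theorem~\ref{thm:rank}).
(iv) For large random clusters at a fixed, sufficiently high super-resolution factor, a constant fraction of the paths is missed by matrices of rank one per path if $d\ge2$, and by all rank-based detectors if $d\ge3$ (Theorem~\ref{thm:large}).
The negative parts of (ii) and (iii) hold for any analytic waveform and array response.
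The benchmark is exhaustive least squares; we make no claim that an efficient algorithm attains it.

We use the following notation.
Vectors and matrices are set in boldface, and $\|\cdot\|$ is the Euclidean or the spectral norm.
The $p$th largest singular value is $\sv_p(\cdot)$, taken as zero if $p$ exceeds the matrix size.
The real and imaginary parts of $w$ are $w^{(1)}$ and $w^{(2)}$, and $\jj^2=-1$.
The letters $\alpha,\beta,\gamma$ denote multi-indices, and $D_p=\binom{p+d}{d}$ is the number of monomials of degree at most $p$ in $d$ variables.
Constants $c,C>0$ may change from line to line.

\section{Signal model}

\subsection{Multipath channel model}

We observe
\begin{equation}
\by=\bx+\bxi,\qquad \bx=\sum_{l=1}^L w_l\,\bs(\bth_l)\in\mathbb C^N ,
\end{equation}
where $\bxi$ is circular Gaussian with covariance $\sigma^2\vect I$.
The $\bth_l$ lie in a compact box $\Theta\subset\mathbb R^d$ with nonempty interior.
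The response $\bs:\mathbb R^d\to\mathbb C^N$ is real analytic, as it is for a delayed and Doppler-shifted band-limited waveform.
A known noise covariance can be absorbed into $\bs$ by whitening.
The set of signals with at most $K$ paths is $\Sigma_K$.
The \emph{uniform grid} is the special case
\begin{equation}
\bs(\bth)=\big(\ee^{\jj\vect k^T\bth}\big)_{\vect k\in\{-n,\dots,n\}^d},\qquad \Theta\subset(-\pi,\pi)^d .
\end{equation}

A \emph{cluster} of $L\ge2$ paths and width $\Delta\le 1$ at an interior point $\bth_0$ of $\Theta$ is
\begin{equation}
\bx_\Delta=\sum_{l=1}^L w_l\,\bs(\bth_0+\Delta\bu_l).
\end{equation}
We call $(w_l,\bu_l)_{l\le L}\in\mathbb R^{(d+2)L}$ its \emph{shape} and $\mu_\alpha=\sum_l w_l\bu_l^\alpha$ its \emph{moments}.
Until Section~\ref{sec:large}, the shape, $\bs$ and $\bth_0$ are fixed while $\Delta\to0$.

We will use Kergin interpolation \cite{Kergin,Micchelli}.
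For any $K$ points in a box and any $f\in C^{K-1}$ there is a polynomial of degree at most $K-1$ that agrees with $f$ at these points.
It depends linearly on $f$, and its coefficients are at most $C\|f\|_{C^{K-1}}$, with $C$ independent of the points.
By linearity the same constant works for matrix-valued $f$.

A response has property $\mathrm S_K$ if every polynomial $f$ can be interpolated at any $K$ points of $\Theta$ by $\bc^T\bs(\bth)$ with $\|\bc\|\le C_f$.
A grid with $q+1$ consecutive samples per dimension has property $\mathrm S_{q+1}$.
Indeed, up to a smooth nonvanishing factor, its entries span all polynomials of degree at most $q$ in each variable $\tan(\theta_h/2)$, and Kergin interpolation applies in these variables.

\subsection{Three classes of detectors}

Fix a false alarm probability $\epsilon\in(0,1/2]$.

\emph{Joint detection.}
The joint detector is
\begin{equation}\label{eq:joint}
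\widehat L_{\mathrm J}=\min\big\{K:\ \dist(\by,\Sigma_K)\le\sigma\sqrt{N/\epsilon}\big\}.
\end{equation}
The event $\|\bxi\|\le\sigma\sqrt{N/\epsilon}$ has probability at least $1-\epsilon$.
On it $\widehat L_{\mathrm J}\le L$, and $\widehat L_{\mathrm J}>K$ whenever $\dist(\bx,\Sigma_K)>2\sigma\sqrt{N/\epsilon}$.

\emph{Eigenvalue detectors.}
A \emph{data matrix} is a real-linear map $\bM$ from $\mathbb C^N$ to complex matrices of any size, with \emph{path rank}
\[
r=r(\bM)=\max_{w,\bth}\ \rank\bM(w\bs(\bth))\ge1 .
\]
Real linearity allows conjugated samples, and we write $\|\bM\|=\max_{\|\bx\|=1}\|\bM(\bx)\|$.
A signal with $K$ paths gives rank at most $rK$.
Let $\kappa$ be the $(1-\epsilon)$-quantile of $\|\bM(\bxi)\|$. The eigenvalue detector is
\begin{equation}
\widehat L_{\bM}=\min\{K:\ \sv_{rK+1}(\bM(\by))\le\kappa\}.
\end{equation}
Its behavior follows from Weyl's inequality,
\begin{equation}\label{eq:weyl}
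\big|\sv_p(\bM(\by))-\sv_p(\bM(\bx))\big|\le\|\bM(\bxi)\| .
\end{equation}

On the uniform grid, let $\bT=[y_{\vect k-\vect k'}]$ with $\vect k,\vect k'\in\{0,\dots,n\}^d$, and define
\begin{equation}
\bF(\by)=[\bT_1,\ \bT_2],\qquad \bT_1=\frac{\bT+\bT^H}{2},\quad \bT_2=\frac{\bT-\bT^H}{2\jj}.
\end{equation}
Then $\bF\bF^H=(\bT\bT^H+\bT^H\bT)/2$ is the forward--backward smoothed covariance.
With $\vect e(\bth)=(\ee^{\jj\vect k^T\bth})_{\vect k\in\{0,\dots,n\}^d}$ we have $\bT_i(\bx)=\sum_l w_l^{(i)}\vect e(\bth_l)\vect e(\bth_l)^H$, so $\bF$ has path rank one.

\emph{Rank detectors.}
Let
\begin{equation}
\mathcal R_K=\{\bx\in\mathbb C^N:\ \rank\bM(\bx)\le r(\bM)K\ \text{ for every data matrix }\bM\}\supset\Sigma_K .
\end{equation}
A \emph{rank detector} is any $\widehat L(\by)$ with $\Pr(\widehat L>K)\le\epsilon$ for all $K$ and all $\bx\in\mathcal R_K$.
This class contains every detector whose false alarm guarantee follows from the low rank of some data matrices.
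It contains the eigenvalue detectors, by \eqref{eq:weyl}.
It also contains the structured low-rank detector $\widehat L_{\mathrm S}$, obtained from \eqref{eq:joint} by replacing $\Sigma_K$ with $\mathcal F_K=\{\bx:\rank\bF(\bx)\le K\}$.

The laws of $\by$ under two signals $\bx,\bx'$ differ in total variation by at most $\|\bx-\bx'\|/\sigma$.
Every rank detector therefore satisfies
\begin{equation}\label{eq:tv}
\Pr(\widehat L>K)\le\epsilon+\dist(\bx,\mathcal R_K)/\sigma .
\end{equation}
The same bound with $\Sigma_K$ holds for every detector with false alarm probability at most $\epsilon$.

\subsection{Resolution exponent of joint detection}

Let $\bmu_{K,m}:\mathbb R^{(d+2)K}\to\mathbb R^{2D_m}$ map a shape with $K$ paths to the real and imaginary parts of its moments of degree at most $m$.
Let $\mJ=\mJ(L)$ be the least $m$ for which a nonzero polynomial vanishes on the image of $\bmu_{L-1,m}$.
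Polynomials that outnumber their variables are algebraically dependent, so
\begin{equation}\label{eq:mJ}
\mJ\le\min\{m:\ 2D_m>(d+2)(L-1)\}.
\end{equation}
The following benchmark rests on standard dimension arguments for secant varieties.

\begin{prop}\label{prop:joint}
Assume $\mathrm S_{2L-1}$, which holds on the uniform grid if $n\ge L-1$.
\begin{enumerate}
\item[(a)] For almost every shape, $\dist(\bx_\Delta,\Sigma_{L-1})\ge c\Delta^{\mJ}$.
\item[(b)] For a nonempty open set of shapes, $\dist(\bx_\Delta,\Sigma_{L-1})=O(\Delta^{\mJ})$.
\item[(c)] If $d=1$, then $\mJ=\lfloor3(L-1)/2\rfloor$. For every $d$, as $L\to\infty$,
\begin{equation}
\mJ\sim\cJ\lambda,\qquad \lambda=(d!\,L)^{1/d},\qquad \cJ=\Big(\frac{d+2}{2}\Big)^{1/d}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $Z$ be the Zariski closure of the image of $\bmu_{L-1,\mJ}$.
If $Z$ contained the image of $\bmu_{L,\mJ}$, it would be invariant under adding the moments of one path.
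These vectors generate the whole space additively, which contradicts the definition of $\mJ$.
Hence some polynomial $Q$ vanishes on $Z$ while $Q(\bmu)\ne0$ for the moments $\bmu$ of almost every shape with $L$ paths.

Fix such a shape. Write any $\bx'\in\Sigma_{L-1}$ with parameters $\bth_0+\Delta\bu'_l$, and let $\bmu'$ be its moments.
Interpolating $(\bth-\bth_0)^\alpha$ at the parameters of both signals gives $\Delta^{|\alpha|}|\mu_\alpha-\mu'_\alpha|\le C\|\bx_\Delta-\bx'\|$.
Now $Q(\bmu')=0$, and $\bmu$ has positive distance from the zero set of $Q$. This proves (a).

(b) The coordinates of $\bmu_{L-1,\mJ-1}$ are algebraically independent.
Its Jacobian thus has full row rank somewhere, and its image has interior points.
The shapes with $L$ paths whose moments lie in this interior form an open set, which is nonempty since $w_L=0$ is allowed.
For them, $L-1$ paths reproduce all moments of degree below $\mJ$, and Taylor's theorem gives (b).

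(c) Among $K$ paths, give $K_1=\lceil K/2\rceil$ the gain $1$ and $K_2=\lfloor K/2\rfloor$ the gain $\jj$.
The Jacobian of $\bmu_{K,m}$ then splits into two blocks.
Block $i$ evaluates the polynomials of degree at most $m$ at all $K$ points and their gradients at $K_i$ of them.
By the Alexander--Hirschowitz theorem \cite{AH}, for $m\ge5$ the values and gradients at $K_i$ generic points impose $\min\{D_m,(d+1)K_i\}$ independent conditions.
For $d=1$ this holds for every $m$, by Hermite interpolation.
Each further generic point adds one condition until $D_m$ is reached.
The generic rank of the Jacobian is therefore at least
\begin{equation}\label{eq:jac}
\min\{D_m,K+dK_1\}+\min\{D_m,K+dK_2\}.
\end{equation}
With $K=L-1$ it follows for these $m$ that $\mJ>m$ whenever $D_m\le K+dK_2$.
Together with \eqref{eq:mJ} and $D_m\sim m^d/d!$, this proves (c).
\end{proof}

Thus the joint detector counts almost every cluster when $\sigma/\Delta^{\mJ}\to0$.
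By (b), no detector that controls false alarms does so with a smaller exponent.
We call $\mJ$ optimal in this sense.

\section{Analysis of eigenvalue detectors}

\subsection{Structure of a data matrix}

Put $\bA_1(\bth)=\bM(\bs(\bth))$ and $\bA_2(\bth)=\bM(\jj\bs(\bth))$, so that $\bM(w\bs)=w^{(1)}\bA_1+w^{(2)}\bA_2$.
The matrices produced by one path form a pencil, because a gain has two real coordinates.
A pencil of low rank is a compression space \cite{EH}, and we use this classical fact over a function field.

\begin{prop}\label{prop:factor}
For every data matrix there are a closed null set $\mathcal Z_{\bM}\subset\mathbb R^d$ and matrix functions, analytic outside $\mathcal Z_{\bM}$, such that
\begin{equation}\label{eq:factor}
\bA_i(\bth)=\bU(\bth)\bV_i(\bth)+\bW_i(\bth)\bX(\bth),\qquad i=1,2 .
\end{equation}
Here $\bU$ has $r_1$ columns, $\bX$ has $r_2$ rows, and $r_1+r_2\le r$.
\end{prop}

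\begin{proof}
Let $\mathbb K$ be the fraction field of the complex-valued analytic functions on $\mathbb R^d$.
The minors of order $r+1$ of $\bA_1+z\bA_2$ vanish for real $z$ and $\bth\in\Theta$, hence identically.
So this pencil has rank $r'\le r$ over $\mathbb K(z)$.

Let $\mathcal N$ be the $\mathbb K$-span of the coefficients $\vect v_p$ of all polynomial vectors $\sum_p\vect v_pz^p$ in its kernel.
From $\bA_1\vect v_0=\vect 0$ and $\bA_1\vect v_{p+1}=-\bA_2\vect v_p$ we get $\bA_1\mathcal N=\bA_2\mathcal N=:\mathcal I$.
The pencil maps $\mathcal N\otimes\mathbb K(z)$ onto $\mathcal I\otimes\mathbb K(z)$, because it is onto at $z=0$.
Its whole kernel lies in $\mathcal N\otimes\mathbb K(z)$.
Counting dimensions gives $\dim\mathcal I+\operatorname{codim}\mathcal N=r'$.

Let the columns of $\bU$ be a basis of $\mathcal I$, let $\bX$ have full row rank and kernel $\mathcal N$, and let $\vect\Pi$ be a projection onto $\mathcal N$.
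Then $\bA_i\vect\Pi=\bU\bV_i$ and $\bA_i(\vect I-\vect\Pi)=\bW_i\bX$ for some $\bV_i,\bW_i$ over $\mathbb K$.
Take for $\mathcal Z_{\bM}$ the zero set of a common denominator.
\end{proof}

For path rank one the factorization is global, with a bound that does not depend on the matrix size.
This case includes smoothing with arbitrary subarrays, weights and beamspace transformations.

\begin{prop}\label{prop:one}
On the uniform grid let $r=1$. After transposing $\bM$ if necessary, $\bA_i=\bU\bV_i$ on $\mathbb R^d$, with a column $\bU$ and rows $\bV_i$ that satisfy
\begin{equation}\label{eq:one}
\|\partial^\alpha\bU\|\le(2n)^{|\alpha|},\qquad \|\partial^\alpha\bV_i\|\le(2n)^{|\alpha|}\,2^{4nd}\sqrt{2N}\,\|\bM\| .
\end{equation}
\end{prop}

\begin{proof}
One of $r_1,r_2$ vanishes, so we may assume that $[\bA_1,\bA_2]$ has rank one.
Up to a monomial factor, its entries are polynomials of degree at most $2n$ in each $\ee^{\jj\theta_h}$.
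By unique factorization, $[\bA_1,\bA_2]=\bU\bV$ up to this factor, where $\bU$ and $\bV=[\bV_1,\bV_2]$ are polynomial vectors with the same degree bound. We absorb the monomial into $\bV$.

A polynomial of degree at most $q$ in each of $d$ variables is bounded on the torus by $2^{qd}$ times the geometric mean of its modulus \cite{Mahler}.
We apply this to $\|\bU\|^2$ and $\|\bV\|^2$, with $q=4n$.
Geometric means multiply, and $\|\bU\|^2\|\bV\|^2\le2N\|\bM\|^2$ pointwise.
Hence $\sup\|\bU\|\sup\|\bV\|\le2^{4nd}\sqrt{2N}\|\bM\|$.
Normalize $\sup\|\bU\|=1$ and apply Bernstein's inequality.
\end{proof}

\subsection{Domination by forward--backward smoothing}

For a channel with $L$ paths and a fixed reference point $\bth_0$, define the real matrix
\begin{equation}\label{eq:H}
[\bH]_{\alpha,(\beta,i)}=\sum_{l=1}^L w_l^{(i)}(\bth_l-\bth_0)^{\alpha+\beta},\qquad |\alpha|,|\beta|\le L-1,\quad i=1,2 .
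\end{equation}

\begin{theorem}\label{thm:dom}
Let $\bM$ be a data matrix of path rank $r$, and let $\mathcal C\subset\Theta\setminus\mathcal Z_{\bM}$ be compact.
For every $L$ there is a constant $C$ such that, for all channels with $L$ paths in $\mathcal C$ and all $K\ge0$,
\begin{equation}\label{eq:dom}
\sv_{rK+1}(\bM(\bx))\le C\,\sv_{K+1}(\bH).
\end{equation}
On the uniform grid with $n\ge L-1$, moreover,
\begin{equation}\label{eq:domF}
\sv_{rK+1}(\bM(\bx))\le C\,\sv_{K+1}(\bF(\bx)).
\end{equation}
On the uniform grid with $r=1$ one can take $\mathcal C=\Theta$ and $C=C'\|\bM\|$, with $C'$ independent of $\bM$.
\end{theorem}

\begin{proof}
Multiply the factors in \eqref{eq:factor} by a smooth function that equals one on $\mathcal C$ and vanishes near $\mathcal Z_{\bM}$.
Form their Kergin interpolants at $\bth_1,\dots,\bth_L$.
Let $\bU_\alpha,\bV_{i,\beta},\bW_{i,\beta},\bX_\alpha$ be the coefficients in powers of $\bth-\bth_0$; they are bounded independently of the channel.
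Since the interpolants are exact at the paths, $\bM(\bx)=\Psi(\bH)$ for the linear map
\begin{equation}\label{eq:psi}
\Psi(\bH)=\sum_{\alpha,\beta,i}[\bH]_{\alpha,(\beta,i)}\big(\bU_\alpha\bV_{i,\beta}+\bW_{i,\beta}\bX_\alpha\big).
\end{equation}
A matrix of rank one, with entries $g_\alpha h_{\beta,i}$, is mapped to
\[
\Big(\sum g_\alpha\bU_\alpha\Big)\Big(\sum h_{\beta,i}\bV_{i,\beta}\Big)+\Big(\sum h_{\beta,i}\bW_{i,\beta}\Big)\Big(\sum g_\alpha\bX_\alpha\Big),
\]
which has rank at most $r_1+r_2\le r$.
Thus $\Psi$ has bounded norm and multiplies ranks by at most $r$.
Applying it to the best rank-$K$ approximation of $\bH$ gives \eqref{eq:dom}.

If $n\ge L-1$, the response $\vect e$ has property $\mathrm S_L$.
There are then bounded vectors $\bc_\alpha$ with $\bc_\alpha^T\vect e(\bth_l)=(\bth_l-\bth_0)^\alpha$ for all $l$, and $[\bH]_{\alpha,(\beta,i)}=\bc_\alpha^T\bT_i(\bx)\overline{\bc}_\beta$.
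So $\bH$ is obtained from $\bF(\bx)$ by bounded left and right factors, which gives \eqref{eq:domF}.
For the last statement use the factors of Proposition~\ref{prop:one}, without a cutoff.
\end{proof}

No assumption on the gains or on the spacing of the paths enters this theorem.
It remains to evaluate its right-hand side for a cluster.

\subsection{Resolution exponent of eigenvalue detectors}

Let $\bG$ be the infinite matrix with entries $[\bG]_{\alpha,(\beta,i)}=\mu^{(i)}_{\alpha+\beta}$.
Order its rows by increasing degree, and its columns in pairs $(\beta,1),(\beta,2)$ by increasing degree.
The $K$th row and the $K$th column then have the degrees
\[
a(K)=\min\{p:D_p\ge K\},\qquad b(K)=\min\{p:2D_p\ge K\}.
\]
Let $\bG_K$ be the leading $K\times K$ block.
For $K\le L$, $\det\bG_K$ is a \emph{nonzero} polynomial in the shape, with integer coefficients.
To see this, give $\lceil K/2\rceil$ paths the gain $1$, another $\lfloor K/2\rfloor$ the gain $\jj$, and the rest the gain $0$.
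Then $\pm\det\bG_K$ is a product of three Vandermonde determinants $\det[\bu_l^\alpha]$, of sizes $K$, $\lceil K/2\rceil$ and $\lfloor K/2\rfloor$.
None of them vanishes at generic points, since distinct monomials are linearly independent.
We define
\begin{equation}
\mE(L)=a(L)+b(L)\sim\cE\lambda,\qquad \cE=1+2^{-1/d}.
\end{equation}

\begin{theorem}\label{thm:eig}
For almost every shape the following holds as $\Delta\to0$, with $\mE=\mE(L)$.
\begin{enumerate}
\item[(a)] For every data matrix and every $\bth_0\notin\mathcal Z_{\bM}$,
\[
\sv_{r(L-1)+1}(\bM(\bx_\Delta))=O(\Delta^{\mE}).
\]
If $\sigma/\Delta^{\mE}\to\infty$, then $\limsup\Pr(\widehat L_{\bM}\ge L)\le\epsilon$.
\item[(b)] On the uniform grid, at every $\bth_0$, the bound $\sv_L(\bM(\bx_\Delta))\le C\|\bM\|\Delta^{\mE}$ holds for all matrices of path rank one simultaneously.
\item[(c)] On the uniform grid with $n\ge L-1$, $\sv_L(\bF(\bx_\Delta))\ge c\Delta^{\mE}$.
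If $\sigma/\Delta^{\mE}\to0$, then $\liminf\Pr(\widehat L_{\bF}=L)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a shape for which $\bG_{L-1}$ and $\bG_L$ are invertible.
For the cluster, $[\bH]_{\alpha,(\beta,i)}=\Delta^{|\alpha|+|\beta|}[\bG]_{\alpha,(\beta,i)}$.
The leading $L\times L$ block shows that $\sv_L(\bH)\ge c\Delta^{\mE}$.

Conversely, subtract from $\bG$ the Schur complement of $\bG_{L-1}$, placed in the rows and columns numbered $L$ and higher.
The result has rank $L-1$.
The changed entries have $|\alpha|\ge a(L)$ and $|\beta|\ge b(L)$, so $\sv_L(\bH)\le C\Delta^{\mE}$.

The upper bounds now follow from Theorem~\ref{thm:dom}.
The lower bound follows from $\sv_L(\bH)\le C\sv_L(\bF(\bx_\Delta))$, shown in its proof.
The probabilities follow from \eqref{eq:weyl}, since $\|\bM(\bxi)\|/\sigma$ has a fixed continuous distribution.
\end{proof}

For $d=1$ we have $\mE=\lfloor3(L-1)/2\rfloor=\mJ$, so forward--backward smoothing is optimal.
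For $d\ge2$ the inequality of arithmetic and geometric means gives
\[
\cE^d\ge2^{d-1/2}>(d+2)/2=\cJ^d .
\]
Hence $\mE-\mJ$ grows like $L^{1/d}$.
For $\Delta^{\mE}\ll\sigma\ll\Delta^{\mJ}$ the joint detector finds all $L$ paths, while the decisive eigenvalue stays in the noise.
By (b), tuning a matrix of path rank one to the data does not change this.

The gap occurs already for moderate orders.
For $d=2$ and $L=7$ we have $\mJ\le4$ and $\mE=5$, a loss of at least $20$~dB per decade of $\Delta$.
For $L=2$ both exponents equal one.
The disadvantage seen in the two-path experiment of \cite{Shutin} is thus avoidable at the level of exponents, while for large clusters it is not.

\section{Analysis of rank detectors}

Singular values ignore the structure of the data matrix, and a rank detector may exploit it.
For $d\ge2$ and $L\ge4$ we define
\begin{equation}
\mR(L)=\max\{p+q+2:\ D_p+2D_q\le L-1\}\sim\cR\lambda,\qquad \cR=\big(1+2^{-\frac1{d-1}}\big)^{\frac{d-1}{d}} .
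\end{equation}
The constant $\cR$ is the maximum of $p+q$ subject to $p^d+2q^d=1$, by H\"older's inequality.

\subsection{A signal that passes every rank test}

\begin{prop}\label{prop:ghost}
Let $d\ge2$ and $K\ge3$. For a cluster with any number of paths, the Taylor polynomial of $\bx_\Delta$ in $\Delta$ of degree $\mR(K+1)-1$ belongs to $\mathcal R_K$.
\end{prop}

\begin{proof}
Write this degree as $m=p+q+1$ with $D_p+2D_q\le K$. The Taylor polynomial is
\[
\bx^\circ=\sum_{|\gamma|\le m}\Delta^{|\gamma|}\mu_\gamma\,\partial^\gamma\bs(\bth_0)/\gamma!\,.
\]
Fix $\bM$ and assume first that $\bth_0\notin\mathcal Z_{\bM}$.
Build the map \eqref{eq:psi} from the Taylor coefficients at $\bth_0$ of the factors in \eqref{eq:factor}.
By Leibniz' rule $\bM(\bx^\circ)=\Psi(\bH^\circ)$, where $\bH^\circ$ has the entries $\Delta^{|\alpha|+|\beta|}\mu^{(i)}_{\alpha+\beta}$ for $|\alpha|+|\beta|\le m$ and zeros elsewhere.
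Every nonzero entry has $|\alpha|\le p$ or $|\beta|\le q$.
So $\rank\bH^\circ\le D_p+2D_q\le K$, and $\rank\bM(\bx^\circ)\le rK$.
This inequality is preserved under limits, so it extends to every $\bth_0$.
\end{proof}

\subsection{Two dispersion parameters versus three}

We first record how moments are read from an arbitrary vector $\bx$ on the uniform grid.
Let $\ell_{\bx}$ be the linear functional on trigonometric polynomials with $\ell_{\bx}(\ee^{\jj\vect k^T\bth})=x_{\vect k}$.
For a channel, $\ell_{\bx}(f)=\sum_lw_lf(\bth_l)$.
Put $\bt=\sin(\bth-\bth_0)$, coordinatewise.
The coefficient vector of $\bt^\alpha$ has norm at most one.
For $|\alpha|\le n/2$ let $\bc_\alpha$ be this vector with its indices shifted by $\lfloor n/2\rfloor$. Then
\begin{equation}\label{eq:sine}
|\ell_{\bx}(\bt^\gamma)|\le\|\bx\|\quad(|\gamma|\le n),\qquad
\ell_{\bx}(\bt^{\alpha+\beta})^{(i)}=\bc_\alpha^T\bT_i(\bx)\overline{\bc}_\beta\quad(|\alpha|,|\beta|\le n/2).
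\end{equation}

\begin{theorem}\label{thm:rank}
\begin{enumerate}
\item[(a)] Let $d\ge2$ and $L\ge4$. For every shape and every $\bth_0$, $\dist(\bx_\Delta,\mathcal R_{L-1})=O(\Delta^{\mR(L)})$.
If $\sigma/\Delta^{\mR(L)}\to\infty$, every rank detector has $\limsup\Pr(\widehat L\ge L)\le\epsilon$.
\item[(b)] Let $d=2$ and consider the uniform grid with $n\ge4L$. For almost every shape and small $\Delta$, $\dist(\bx_\Delta,\mathcal F_{L-1})\ge c\Delta^{\mJ}$.
If $\sigma/\Delta^{\mJ}\to0$, then $\liminf\Pr(\widehat L_{\mathrm S}=L)\ge1-\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Proposition~\ref{prop:ghost}, Taylor's theorem and \eqref{eq:tv}.

For (b) we use a flat extension argument \cite{CF}.
Let $K=L-1$; by \eqref{eq:mJ}, $\mJ\le K$.
Take $\bx'\in\mathcal F_K$ and write $\ell=\ell_{\bx'}$.
Let $\mathcal P_p$ be the real polynomials in $\bt$ of degree at most $p$, and let
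\[
I_p=\{f\in\mathcal P_p:\ \ell(fg)=0\ \text{ for all }g\in\mathcal P_p\}.
\]
The codimension of $I_p$ in $\mathcal P_p$ is the rank of the matrix $[\ell(\bt^{\alpha+\beta})^{(i)}]$ with $|\alpha|,|\beta|\le p$.
It is nondecreasing in $p$, and by \eqref{eq:sine} it is at most $K$ for $p\le2K+1$.
So the ranks for $p$ and $p+1$ agree for some $p\in[K,2K]$.
A submatrix of full rank spans the rows and the columns, whence
\[
I_p=I_{p+1}\cap\mathcal P_p,\qquad \mathcal P_{p+1}=\mathcal P_p+I_{p+1}.
\]

On $\mathcal P_p/I_p$, which has dimension at most $K$, define $\vect Y_h[f]=[f']$, where $f'\in\mathcal P_p$ and $t_hf-f'\in I_{p+1}$.
This is well defined: if $f\in I_p$, then $\ell(f'g)=\ell(ft_hg)=0$ for all $g\in\mathcal P_p$.
If $f''$ represents $\vect Y_1\vect Y_2[f]$, then $\ell(f''g)=\ell(t_1t_2fg)$ for all $g\in\mathcal P_p$.
This expression is symmetric in the two indices, so $\vect Y_1$ and $\vect Y_2$ commute.
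Moreover $\vect Y^\alpha[1]=[\bt^\alpha]$ for $|\alpha|\le p$.
There are therefore vectors $\vect v,\vect g_1,\vect g_2$ with
\begin{equation}\label{eq:state}
\Delta^{-|\alpha|}\ell(\bt^\alpha)^{(i)}=\vect g_i^T(\vect Y/\Delta)^\alpha\vect v,\qquad|\alpha|\le\mJ .
\end{equation}

By the Motzkin--Taussky theorem \cite{MT}, every pair of commuting complex matrices is a limit of simultaneously diagonalizable pairs.
For such a pair the right-hand side of \eqref{eq:state} is a value of $\bmu_{K,\mJ}$ at complex arguments.
The polynomial $Q$ from the proof of Proposition~\ref{prop:joint} vanishes there, since $Q\circ\bmu_{K,\mJ}$ is the zero polynomial.
By continuity $Q$ vanishes at the vector \eqref{eq:state}.
On the other hand, $\Delta^{-|\alpha|}\ell_{\bx_\Delta}(\bt^\alpha)\to\mu_\alpha$, and $Q(\bmu)\neq0$ for almost every shape.
The first part of \eqref{eq:sine} now gives $\|\bx_\Delta-\bx'\|\ge c\Delta^{\mJ}$.
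The probability bound follows as for \eqref{eq:joint}.
\end{proof}

For $d\ge3$ we have $\cR^d\ge2^{d-3/2}>\cJ^d$, so no rank detector is optimal for large $L$.
For example, $d=6$ and $L=43$ give $\mJ\le4$ and $\mR=5$.
The change between $d=2$ and $d=3$ is the statistical counterpart of the reducibility of Hilbert schemes of points in dimension three and higher \cite{Iarrobino}.

\section{Large clusters at a fixed super-resolution factor}\label{sec:large}

So far $\Delta$ tended to zero with constants that depend on $L$.
We now show that the gap is also present when $\Delta$ is fixed and $L$ grows, with a number of samples proportional to $L$.

Consider the uniform grid with $d\ge2$ and $3\lambda\le n\le B\lambda$, where $B$ is a constant.
Let $\Theta=[-3,3]^d$ and $\bth_0=\vect 0$, and draw the shape uniformly from $[-1,1]^{(d+2)L}$.
The mean spacing of the paths is then of order $\Delta$ resolution cells, independently of $L$. We set
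\begin{equation}
\sigma=\Delta^{\cJ\lambda},\qquad \fE=(\cJ/\cE)^d,\qquad \fR=(\cJ/\cR)^d .
\end{equation}

\begin{theorem}\label{thm:large}
Let $0<\delta<1/10$. There are $\Delta_0>0$ and $L_0$, depending only on $d,B,\delta,\epsilon$, with the following property.
For $\Delta\le\Delta_0$ and $L\ge L_0$, all shapes outside a set of probability $\delta$ satisfy the statements below, in which $\Pr$ refers to the noise.
\begin{enumerate}
\item[(a)] $\Pr\big((1-\delta)L\le\widehat L_{\mathrm J}\le L\big)\ge1-\epsilon$.
\item[(b)] With $K=\lceil(\fE+\delta)L\rceil$, every matrix of path rank one satisfies
\[
\sv_{K+1}(\bM(\bx_\Delta))\le\ee^{-\lambda}\sigma\|\bM\|\quad\text{and}\quad\Pr(\widehat L_{\bM}>K)\le2\epsilon .
\]
\item[(c)] $\Pr\big(\widehat L_{\bF}\ge(\fE-\delta)L\big)\ge1-\epsilon$.
\item[(d)] Every rank detector satisfies $\Pr\big(\widehat L>\lceil(\fR+\delta)L\rceil\big)\le2\epsilon$.
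\end{enumerate}
\end{theorem}

The determinants that we showed to be nonzero have integer coefficients.
The next proposition turns this into a quantitative bound.

\begin{prop}\label{prop:poly}
Let $P\ne0$ be a polynomial with integer coefficients and total degree at most $E$, in independent bounded real variables with densities at most one.
If $|P|\le\ee^E$ almost surely, then $|P|\ge\ee^{-3E/\rho}$ with probability at least $1-\rho$, for every $\rho\in(0,1)$.
\end{prop}

\begin{proof}
Each variable $u$ satisfies $\mathbb E\log|u-z|\ge\int_{-1}^1\log|v|\,dv=-2$ for every $z\in\mathbb C$.
Factor $P$ in one variable, take the expectation, and repeat with the leading coefficient.
The degrees used add up to at most $E$, and the last coefficient is a nonzero integer.
Hence $\mathbb E\log|P|\ge-2E$.
Markov's inequality for $E-\log|P|\ge0$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
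The constants $C,C'$ and $\eta>0$ depend only on $d,B,\delta,\epsilon$.
Powers of $L$ and of $N\le CL$ are $\ee^{o(\lambda)}$.
Put $\tilde\bu_l=\sin(\Delta\bu_l)/\Delta$, whose coordinates are independent, lie in $[-1,1]$ and have densities at most one.
The numbers $\tilde\mu_\alpha=\Delta^{-|\alpha|}\ell_{\bx_\Delta}(\bt^\alpha)$ are exactly the moments of the shape $(w_l,\tilde\bu_l)$.
We will discard four events, each of probability at most $\delta/4$.

(a) Let $L_1=\lfloor(1-\delta/2)L\rfloor$ and $L_2=\lfloor(1-\delta)L\rfloor$, and put $k_1=(d+2)L_1$ and $k_2=(d+2)L_2$.
Let $m$ be the least degree with $D_m\ge L_1+d\lceil L_1/2\rceil$.
For large $L$ we have $5\le m\le(\cJ-\eta)\lambda\le n$.

By \eqref{eq:jac} we can select $k_1$ real coordinates of the moments of degree at most $m$ whose Jacobian determinant $P$, with respect to the first $L_1$ paths, is a nonzero polynomial.
Let $\vect\nu\in[-L,L]^{k_1}$ collect these coordinates of $\tilde\mu$.
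The polynomial $P$ has integer coefficients and degree at most $k_1m$, and $|P|\le(k_1m)^{k_1}$.
By Proposition~\ref{prop:poly} we may discard the event $|P|<\ee^{-C\lambda L}$.

Partition $\mathbb R^{k_1}$ into cubes of side $\zeta\le1$, and condition on the last $L-L_1$ paths.
By B\'ezout's theorem each value of $\vect\nu$ has at most $(m+1)^{k_1}$ preimages with $P\ne0$.
By the area formula, the probability that $\vect\nu$ lies in a given cube and $|P|\ge\ee^{-C\lambda L}$ is therefore at most $\ee^{C'\lambda L}\zeta^{k_1}$.

Next, $q\ge k$ polynomials of degree at most $p$ in $k$ real variables take at most $(Cpq/k)^k$ sign patterns \cite{Warren,PR}.
We apply this to the selected coordinates of $\bmu_{L_2,m}$ minus the multiples of $\zeta$ in $[-L-2,L+2]$.
It shows that the moments of all shapes with $L_2$ paths meet at most $\ee^{C\lambda L}\zeta^{-k_2}$ cubes within $[-L-1,L+1]^{k_1}$.
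Each cube has fewer than $3^{k_1}$ neighbors.
Apart from the discarded event, $\vect\nu$ thus lies within $\zeta$ of such moments, in the maximum norm, with probability at most
\[
\ee^{C\lambda L}\zeta^{k_1-k_2}\le\ee^{C\lambda L}\zeta^{\delta L}.
\]
This is at most $\delta/4$ for $\zeta=\ee^{-C'\lambda}$ with $C'$ large, and we discard this event too.
By \eqref{eq:sine}, for small $\Delta_0$,
\[
\dist(\bx_\Delta,\Sigma_{L_2})\ge\Delta^m\zeta\ge\sigma\Delta^{-\eta\lambda}\ee^{-C'\lambda}\ge\ee^{\lambda}\sigma>2\sigma\sqrt{N/\epsilon},
\]
which proves (a).

(b) Let $K'=\lfloor(\fE+\delta/2)L\rfloor\le L$.
The entries of $\bG$ are bounded by $L$, and $\det\bG_{K'}$ has degree at most $C\lambda L$.
By Proposition~\ref{prop:poly} we may assume that $|\det\bG_{K'}|\ge\ee^{-C\lambda L}$.
The singular values of $\bG_{K'}$ are at most $L^2$.
Hence at most $\delta L/4$ of them lie below $\ee^{-C'\lambda}$, if $C'$ is large.
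Raising these to $\ee^{-C'\lambda}$ gives a matrix $\bG'$ with $\rank(\bG'-\bG_{K'})\le\delta L/4$ and $\|\bG'^{-1}\|\le\ee^{C'\lambda}$.
In block form we write
\[
\bG=\begin{bmatrix}\bG_{K'}&\bG_{12}\\ \bG_{21}&\bG_{21}\bG'^{-1}\bG_{12}\end{bmatrix}+\begin{bmatrix}\vect 0&\vect 0\\ \vect 0&\vect R\end{bmatrix}.
\]
The first matrix has rank at most $K'+\delta L/4\le K$, and the entries of $\vect R$ are at most $\ee^{C\lambda}$ in modulus.

Build $\Psi$ from all Taylor coefficients at $\vect 0$ of the factors in Proposition~\ref{prop:one}.
By \eqref{eq:one}, $\sum\|\bU_\alpha\|\|\bV_{i,\beta}\|\le\ee^{C\lambda}\|\bM\|$, so $\Psi$ converges absolutely on matrices with bounded entries.
It does not increase ranks, and it maps $[\Delta^{|\alpha|+|\beta|}\mu^{(i)}_{\alpha+\beta}]$ to $\bM(\bx_\Delta)$.
The entries of $\vect R$ have $|\alpha|+|\beta|\ge\mE(K'+1)\ge(\cJ+\eta)\lambda$. Therefore
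\[
\sv_{K+1}(\bM(\bx_\Delta))\le\ee^{C\lambda}\Delta^{\eta\lambda}\sigma\|\bM\|\le\ee^{-\lambda}\sigma\|\bM\| .
\]

The norm $\|\bM(\bxi)\|$ is at least the modulus of a centered real Gaussian variable of variance $\sigma^2\|\bM\|^2/2$, so $\kappa\ge c\sigma\|\bM\|$.
By \eqref{eq:weyl}, $\widehat L_{\bM}>K$ then requires $\|\bM(\bxi)\|>(1-C\ee^{-\lambda})\kappa$.
Scaling $\bxi$ by $1+O(\ee^{-\lambda})$ changes its law by $O(\sqrt N\ee^{-\lambda})$ in total variation.
This event thus has probability at most $2\epsilon$ for large $L$.

(c) Let $K''=\lfloor(\fE-\delta/2)L\rfloor$, and form $\bG_{K''}$ from the moments $\tilde\mu$.
As in (b), after discarding a fourth event, all but $\delta L/4$ of its singular values are at least $\ee^{-C'\lambda}$.
Multiply its entries by $\Delta^{|\alpha|+|\beta|}$.
Since $a(K'')\le n/2$, \eqref{eq:sine} shows that the result is obtained from $\bF(\bx_\Delta)$ by left and right factors of norm at most $\sqrt L$.
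Also $\mE(K'')\le(\cJ-\eta)\lambda$.
So at least $(\fE-\delta)L$ singular values of $\bF(\bx_\Delta)$ are at least $\ee^{-C\lambda}\Delta^{-\eta\lambda}\sigma\ge\ee^\lambda\sigma$.
They exceed $2\kappa$, because $\kappa\le\|\bF\|\sigma\sqrt{N/\epsilon}$ and $\|\bF\|\le\sqrt{2N}$.
Now \eqref{eq:weyl} gives (c).

(d) Let $K=\lceil(\fR+\delta)L\rceil$, so that $p=\mR(K+1)\ge(\cJ+\eta)\lambda$.
Let $\bx^\circ\in\mathcal R_K$ be the signal of Proposition~\ref{prop:ghost}.
The Taylor remainder of the exponential gives
\[
\|\bx_\Delta-\bx^\circ\|\le\sqrt{2N}\,L\,\frac{(dn\Delta)^p}{p!}\le\ee^{C\lambda}\Delta^{\eta\lambda}\sigma\le\epsilon\sigma ,
\]
and \eqref{eq:tv} completes the proof.
\end{proof}

Table~\ref{tab:frac} lists the resulting fractions.
By (b) and (c), the value $\fE$ is exact, and forward--backward smoothing attains it.

\begin{table}[!htb]
\centering
\caption{Limiting fraction of the paths that is counted in Theorem~\ref{thm:large}}
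\label{tab:frac}
\begin{tabular}{lcccc}
\hline
 & $d=2$ & $d=3$ & $d=4$ & $d=6$\\
\hline
Joint detection & $1$ & $1$ & $1$ & $1$\\
Any rank detector, at most & $1$ & $0.858$ & $0.520$ & $0.175$\\
Best matrix of path rank one & $0.686$ & $0.433$ & $0.261$ & $0.088$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

We have compared joint detection of multipath components with detection from a data matrix.
For large generic clusters on a sufficiently large uniform grid, the outcome depends on the number of dispersion parameters.
With one parameter, the eigenvalues of the forward--backward covariance attain the optimal resolution exponent.
With two, thresholding the eigenvalues of a fixed matrix does not attain it, although structured low-rank approximation does.
With three or more, no detector that relies on low rank alone attains it.
In every dimension, forward--backward smoothing already has the best exponent of all fixed data matrices.

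These are high-SNR results, and the constant $\Delta_0$ was not optimized.
For $d\ge3$ we have only a lower bound on the exponent of rank detectors.
Matrices of path rank above one that are tuned to the cluster are covered only by the bounds for rank detectors.
It remains open whether an efficient procedure, such as the incremental algorithm of \cite{Shutin}, can operate inside the gap.

\begin{thebibliography}{99}
\bibitem{Fleury} B.~H. Fleury, M.~Tschudin, R.~Heddergott, D.~Dahlhaus, and K.~I. Pedersen, ``Channel parameter estimation in mobile radio environments using the SAGE algorithm,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~17, 1999.
\bibitem{Nadler} B.~Nadler and A.~Kontorovich, ``Model selection for sinusoids in noise: Statistical analysis and a new penalty term,'' \emph{IEEE Trans. Signal Process.}, vol.~59, 2011.
\bibitem{Wax} M.~Wax and T.~Kailath, ``Detection of signals by information theoretic criteria,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~33, 1985.
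\bibitem{Shan} T.-J. Shan, M.~Wax, and T.~Kailath, ``On spatial smoothing for direction-of-arrival estimation of coherent signals,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~33, 1985.
\bibitem{Pillai} S.~U. Pillai and B.~H. Kwon, ``Forward/backward spatial smoothing techniques for coherent signal identification,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~37, 1989.
\bibitem{Cadzow} J.~A. Cadzow, ``Signal enhancement---a composite property mapping algorithm,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, vol.~36, 1988.
\bibitem{Shutin} D.~Shutin and N.~Schneckenburger, ``Joint detection and super-resolution estimation of multipath signal parameter using incremental automatic relevance determination,'' arXiv:1503.01898, 2015.
\bibitem{LiuZhang} P.~Liu and H.~Zhang, ``A theory of computational resolution limit for line spectral estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
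\bibitem{Huang} W.~Huang, K.~Li, and P.~Liu, ``Generalized Hankel/Toeplitz matrix for array signal processing,'' arXiv:2609.03325, 2026.
\bibitem{Diab} N.~Diab and D.~Batenkov, ``Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem,'' arXiv:2610.24670, 2026.
\bibitem{He} X.~He, P.~Liu, and J.~Wang, ``Two-point resolution in spectral super-resolution,'' arXiv:2605.04601, 2026.
\bibitem{LiuLiu} J.~Liu and X.~Liu, ``An eigenvector-based approach for multidimensional frequency estimation with improved identifiability,'' \emph{IEEE Trans. Signal Process.}, vol.~54, 2006.
\bibitem{EGOW} K.~Efremenko, A.~Garg, R.~Oliveira, and A.~Wigderson, ``Barriers for rank methods in arithmetic complexity,'' in \emph{Proc. Innovations in Theoretical Computer Science}, 2018.
\bibitem{Galazka} M.~Ga{\l}{\c a}zka, ``Vector bundles give equations of cactus varieties,'' \emph{Linear Algebra Appl.}, vol.~521, 2017.
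\bibitem{Buczynski} J.~Buczy\'nski, ``Cactus barriers,'' arXiv:2602.11309, 2026.
\bibitem{Bernardi} A.~Bernardi and K.~Ranestad, ``On the cactus rank of cubic forms,'' \emph{J. Symbolic Comput.}, vol.~50, 2013.
\bibitem{Kergin} P.~Kergin, ``A natural interpolation of $C^K$ functions,'' \emph{J. Approx. Theory}, vol.~29, 1980.
\bibitem{Micchelli} C.~A. Micchelli, ``A constructive approach to Kergin interpolation in $\mathbb R^k$: Multivariate B-splines and Lagrange interpolation,'' \emph{Rocky Mountain J. Math.}, vol.~10, 1980.
\bibitem{AH} J.~Alexander and A.~Hirschowitz, ``Polynomial interpolation in several variables,'' \emph{J. Algebraic Geom.}, vol.~4, 1995.
\bibitem{EH} D.~Eisenbud and J.~Harris, ``Vector spaces of matrices of low rank,'' \emph{Adv. Math.}, vol.~70, 1988.
\bibitem{Mahler} K.~Mahler, ``On some inequalities for polynomials in several variables,'' \emph{J. London Math. Soc.}, vol.~37, 1962.
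\bibitem{CF} R.~E. Curto and L.~A. Fialkow, ``Solution of the truncated complex moment problem for flat data,'' \emph{Mem. Amer. Math. Soc.}, vol.~119, 1996.
\bibitem{MT} T.~S. Motzkin and O.~Taussky, ``Pairs of matrices with property L. II,'' \emph{Trans. Amer. Math. Soc.}, vol.~80, 1955.
\bibitem{Iarrobino} A.~Iarrobino, ``Reducibility of the families of 0-dimensional schemes on a variety,'' \emph{Invent. Math.}, vol.~15, 1972.
\bibitem{Warren} H.~E. Warren, ``Lower bounds for approximation by nonlinear manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol.~133, 1968.
\bibitem{PR} R.~Pollack and M.-F. Roy, ``On the number of cells defined by a set of polynomials,'' \emph{Mathematika}, vol.~40, 1993.
\end{thebibliography}

\end{document}
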